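\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\El}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ReLU}{\mathrm{ReLU}}

\title{When Extra Heads Help One-Layer Transformers on Random Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask on which random inputs extra attention heads help a 1-layer softmax transformer with an output ReLU MLP. The dimension and the weights are independent of the input length, while the input embedding is arbitrary and may depend on it. On inputs from any fixed hidden Markov model, extra heads are not needed: for every $\eps>0$, every such transformer is imitated with error $\eps$, at all lengths, by a 1-head transformer. For mixtures of hidden Markov models with positive transition probabilities, which include all exchangeable sequences, we give an exact criterion: extra heads are needed if and only if the law of the limiting token frequencies puts mass on a curved algebraic set. Finally, for every $k\ge2$ there are an exchangeable source and a function which $k$ heads compute exactly, without positional encoding, while $k-1$ heads are asymptotically no better than guessing.
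\end{abstract}

\section{Introduction}

A series of recent papers shows that 1-layer transformers gain power from additional heads. This was first proved for attention followed by a linear or polynomial readout~\cite{tesfaye,rajaraman,hsuxu}. In the model with an output MLP, van Doornmalen et al.~\cite{order} showed that checking whether a bit string is ordered takes 2 heads, and Steifer and Naskr\k{e}cki~\cite{hheads} separated $k$ heads from $k-1$ heads for every $k$.

These separations are about exact computation. The Ramsey argument of~\cite{order}, for instance, shows only that a 1-head transformer fails on some input. But transformers are judged by their error on a data distribution, and in experiments many heads can be removed at little cost~\cite{michel}. So we ask: \emph{on which distributions do additional heads matter?}

We answer this question for two standard classes of sequence models. For hidden Markov models the whole hierarchy collapses. With an arbitrarily small error, any number of heads can be replaced by one head with uniform attention, at a cost in dimension that does not depend on the input length (Theorem~\ref{thm_hmm}). We assume nothing about margins, precision or the size of the weights, and the chain may be periodic or reducible.

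The picture changes when the parameters of the source are themselves random, as in the usual models of in-context learning. For mixtures of hidden Markov models with positive transition probabilities, one head suffices if and only if the law of the limiting token frequencies is not \emph{curved}, in an algebraic sense defined in Section~\ref{sec_prelim} (Theorem~\ref{thm_mix}). For example, fix $a>1$, draw $t$ uniformly from $[1,2]$, and then draw independent tokens with probabilities proportional to $1,t,t^a$. One head suffices for this source exactly when $a$ is irrational.

On suitable curved sources, a single head can make the difference between perfect accuracy and guessing, at every level of the hierarchy (Theorem~\ref{thm_hier}). The binary version of this result uses an additive embedding in the upper bound and allows any embedding in the lower bound. It thus gives, in an average-case form, the separation asked for in~\cite{order}.

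\medskip

The proofs start from the observation of~\cite{parity} that the output of a 1-layer transformer is determined by the signs of a few polynomials in a vector $Y=\sum_i v_i(x_i)$ of fixed dimension. One head can compute $Y$. The difficulty is that an MLP of fixed size cannot evaluate these signs: the vectors $v_i$ may have unboundedly many different scales, and $Y$ may be arbitrarily close to the zero sets.

Our main tool is a geometric lemma. It finds an ellipsoid, adapted to the vectors $v_i$, such that boundedly many of its translates cover most of the distribution of $Y$, while a polynomial of bounded degree is unlikely to change sign on the translate centered at $Y$. This is a relative of the geometric Littlewood--Offord theorems~\cite{fks,gk}, which bound the probability that a sum of independent vectors lies exactly on a variety. We need a neighborhood of the variety, a covering bound at the same scale, and dependent summands. (The linear Littlewood--Offord problem for Markov chains is studied in~\cite{rao}.) The split into a few large terms and many small ones is in the spirit of regularity lemmas for halfspaces~\cite{gowz}.

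\medskip

We work in the model of~\cite{order}. Our 1-head transformers use its full freedom: their input embeddings are in general non-additive, unbounded and length-dependent. This is the class against which the lower bound of~\cite{order} holds, and so do ours. In Theorem~\ref{thm_hmm} the dimension is exponential in a power of $1/\eps$, where $\eps$ is the error. For irreducible aperiodic chains it becomes polynomial if the MLP may have four hidden layers (Proposition~\ref{prop_poly}).

\section{Preliminaries}
\label{sec_prelim}

\paragraph{Basic Notation.}
Signs take the values $-1,0,1$, and $[\cdot]$ is the indicator of a condition. An \emph{ellipsoid} is a linear image of a closed Euclidean unit ball; it is centered at $0$ and may be degenerate. A \emph{linear statistic} on $\Sigma^n$ is a map $Y(x)=\sum_{i=1}^n v_i(x_i)$ with arbitrary $v_i\colon\Sigma\to\R^r$. Throughout, $0<\eps<1/2$.

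\paragraph{Transformers.}
All transformers have one layer. Let $\Sigma$ be a finite input alphabet and $\mathcal V\supseteq\Sigma\cup\{0,1,\bot\}$ a finite vocabulary. An $H$-head transformer $T$ of dimension $d$ has an arbitrary input embedding $\mathrm{E}\colon\mathcal V\times\mathbb N^2\to\R^d$. On input $x_1\ldots x_n$ it sets $\alpha_i=\mathrm{E}(x_i,i,n)$ and computes, for $j=1,\ldots,H$,
\begin{equation}
\label{eq_head}
h^{(j)}=\frac{\sum_{i=1}^n \exp\{L_i^{(j)}\}\,V^{(j)}\alpha_i}{\sum_{i=1}^n \exp\{L_i^{(j)}\}},
\qquad L_i^{(j)}=\frac{\langle K^{(j)}\alpha_i,Q^{(j)}\alpha_n\rangle}{\sqrt d}.
\end{equation}
We call $\exp\{L_i^{(j)}\}$ the \emph{weight} and $V^{(j)}\alpha_i$ the \emph{value} of position $i$. With $h=W_O(h^{(1)},\ldots,h^{(H)})\in\R^d$, the vector of \emph{scores} is
\[W\bigl(W_2\,\ReLU(W_1(h+\alpha_n)+b_1)+b_2\bigr)\in\R^{\mathcal V}.\]
Here $K^{(j)},Q^{(j)},V^{(j)},W_1,W_2$ are $d\times d$ matrices, and no matrix or bias depends on $n$. The output $T(x)$ is the token with the largest score, or $\bot$ in case of a tie. The embedding is \emph{additive} if it is the sum of a function of the token and a function of $(i,n)$.

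\paragraph{Sources.}
A \emph{source} is a random infinite sequence $x_1,x_2,\ldots$ over $\Sigma$. We say that \emph{one head suffices} for a source if for every transformer $T$ and every $\eps>0$ there is a 1-head transformer $T'$ such that
\[\Pr[T'(x_1\ldots x_n)\ne T(x_1\ldots x_n)]\le\eps\qquad\text{for all }n.\]

A \emph{hidden Markov model} is a time-homogeneous Markov chain $Z_1,Z_2,\ldots$ with finitely many states, each labelled by a token, and with any initial distribution. It outputs the labels $x_i$ of the states $Z_i$. The model is \emph{positive} if all its transition probabilities are positive. Random emissions are covered by using as states the pairs (state, token that it can emit), and this preserves positivity.

A \emph{mixture of positive models} draws a positive model from an arbitrary prior and then runs it. Every exchangeable source is of this form, by de Finetti's theorem. Let $\theta\in\R^\Sigma$ be the vector of stationary token frequencies of the model drawn. The distribution $\pi$ of $\theta$ is the \emph{frequency law} of the mixture. We call $\pi$ \emph{curved} if there are an affine subspace $A$ and a Borel set $\Theta\subseteq A$ with $\pi(\Theta)>0$ such that:
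\begin{itemize}
\item $\pi(\Theta\cap A')=0$ for every proper affine subspace $A'$ of $A$;
\item some polynomial vanishes on $\Theta$ but not on all of $A$.
\end{itemize}
Discrete laws and laws with a density on an affine subspace, such as Dirichlet laws, are not curved. In the example from the introduction every line has measure zero, so $A$ must be the plane of the simplex. If $a=m/l$, then $\theta_2^l\theta_0^{m-l}=\theta_1^m$ and the law is curved. If $a$ is irrational, it is not, as a nontrivial linear combination of the functions $t^{i+aj}$ has finitely many zeros in $[1,2]$.

\paragraph{Chains on Graphs.}
A finite directed graph $\Gamma$ is \emph{primitive} if, for some $b\ge1$, there is a walk of exactly $b$ steps from any vertex to any vertex. A \emph{$\beta$-chain} on $\Gamma$ is a Markov chain whose transition probabilities are at least $\beta$ on edges and $0$ elsewhere. Such a chain converges to its stationary distribution exponentially fast, at a rate depending only on $\Gamma$ and $\beta$. So correlations decay exponentially, and every sum $S=\sum_i w_i(Z_i,Z_{i+1})$ with values in a Euclidean space satisfies
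\begin{equation}
\label{eq_var}
\E|S-\E S|^2=O\Bigl(\sum_i\max|w_i|^2\Bigr).
\end{equation}

\section{Main Results}

\begin{theorem}
\label{thm_hmm}
One head suffices for every hidden Markov model. More precisely, an $H$-head transformer of dimension $d$ is imitated with error $\eps$ by a 1-head transformer of dimension $2^{O(\eps^{-3})}$, where the constant depends only on $H,d,|\mathcal V|$ and the model.
\end{theorem}

\begin{theorem}
\label{thm_mix}
One head suffices for a mixture of positive models if and only if its frequency law is not curved.
\end{theorem}

\begin{theorem}
\label{thm_hier}
For every $k\ge2$ there are an exchangeable source over $\Sigma=\{0,1,2\}$ and functions $f_n\colon\Sigma^n\to\{0,1\}$ with the following properties. Some $k$-head transformer, whose embedding depends only on the token, computes $f_n$ for all $n$ on all inputs. Every $(k-1)$-head transformer $T$ satisfies
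\[\limsup_{n\to\infty}\Pr[T(x_1\ldots x_n)=f_n(x_1\ldots x_n)]\le 1/2.\]
The same holds for a non-exchangeable source over $\{0,1\}$, with a $k$-head transformer whose embedding is additive and has positional encoding $(-1)^i$.
\end{theorem}

Theorems~\ref{thm_mix} and~\ref{thm_hier} are proved in Subsections~\ref{sub_mix} and~\ref{sub_hier}. We begin with Theorem~\ref{thm_hmm}, for which we need three lemmas. The first is the representation from~\cite{parity}, with the degrees tracked as in~\cite{hsu,hsuxu}.

\begin{lemma}
\label{lem_poly}
Let $T$ be an $H$-head transformer. For every $n$ there are a linear statistic $Y\colon\Sigma^n\to\R^r$ and a function $\Phi\colon\R^r\to\mathcal V$ with $T(x)=\Phi(Y(x))$, where $\Phi(y)$ is determined by the signs of finitely many polynomials $p_l(y)$ of degree at most $H$. The number $r$, the number of polynomials and the table mapping signs to tokens depend only on $H,d,\mathcal V$.
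\end{lemma}
\begin{proof}
For every $a\in\Sigma$, put into $Y$ the indicator $[x_n=a]$ and all numerators and denominators of~\eqref{eq_head}, computed with $\mathrm E(a,n,n)$ in the query. Suppose that $x_n=a$. The product $\Delta$ of the $H$ denominators is positive, and $\Delta\cdot(h+\alpha_n)$ is a polynomial map of degree at most $H$ in $Y$. So the set of active ReLU units is determined by the signs of $d$ polynomials of degree at most $H$. For each possible active set and each pair of tokens, the difference of the two scores, multiplied by $\Delta$, is one more such polynomial.
\end{proof}

The second lemma says what one head can do.

\begin{lemma}
\label{lem_onehead}
Fix a source and a transformer $T$, with $Y,\Phi$ as above. Suppose that for every $n$ there are at most $N$ translated ellipsoids $c_j+\El_j\subseteq\R^r$ such that, with probability at least $1-\eps$, for some $j$ we have $Y\in c_j+\El_j$ and $\Phi$ is constant on $Y+\El_j$. Then a 1-head transformer of dimension $(N/\eps)^{O(1)}$ imitates $T$ with error at most $2\eps$.
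\end{lemma}
\begin{proof}
Fix $n$. Cover each $c_j+\El_j$ by at most $(2R+3)^r$ translates of $\El_j/(R+1)$. We choose $R=O(N)$ so that $N'=N(2R+3)^r$ satisfies $N'e^{-R^2/2}\le0.1$. Keep those small translates $c+\El$ for which $\Phi$ is constant on $c+R\El$, and color them by this constant. With probability at least $1-\eps$, one of the kept translates contains $Y$.

The statistic $Y$ takes finitely many values. Hence for each kept $c+\El$ there is a linear map $G\colon\R^r\to\R^r$ such that $|G(Y-c)|\le1$ when $Y\in c+\El$, and $|G(Y-c)|>R$ when $Y\notin c+R\El$. Indeed, map $\El$ onto the unit ball of its span, and stretch the orthogonal complement by a large factor. Give each token the score $\sum e^{-|G(Y-c)|^2/2}$, summed over the translates of its color. If $Y$ is in a kept translate, then $\Phi(Y)$ scores more than $0.6$ and every other token scores at most $0.1$.

We approximate the Gaussians by random ridge functions, as in~\cite{cheang}. Let $g$ be a standard normal vector in $\R^r$ and $\omega=g/|g|$. Then
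\[e^{-|y|^2/2}=\E\cos\langle g,y\rangle=\E\,F(\langle\omega,y\rangle),\qquad F(t)=\E\cos(|g|t).\]
The function $F$ is bounded and Lipschitz, and $F(t)=O(1/|t|)$ by integration by parts. So, on all of $\R$, it is within $\delta$ of a compactly supported piecewise linear function with $O(\delta^{-2})$ pieces. Averaging over $\lceil\delta^{-2}\rceil$ random directions adds an error of at most $\delta$ in mean. Hence each Gaussian is approximated, with mean absolute error at most $2\delta$ under the source, by a linear combination of $O(\delta^{-4})$ ReLUs of affine functions of $Y$. For $\delta=\eps/(4N')$, the sum of all absolute errors is below $1/2$ with probability at least $1-\eps$.

Moving the absolute values of the coefficients inside the ReLUs and padding with zeros, we write every score as
\[\sum_{j=1}^w\ReLU(\ell_j^+(x))-\sum_{j=1}^w\ReLU(\ell_j^-(x)),\]
where $w=(N/\eps)^{O(1)}$ is independent of $n$. All functions $\ell^\pm_j$, for all tokens, form one linear statistic $\sum_i u_i(x_i)$. Use uniform attention, zero biases, and the identity for $V^{(1)},W_O,W_1,W_2$. Put $\mathrm E(a,i,n)=n\,u_i(a)$ for $i<n$ and $\mathrm E(a,n,n)=\frac n{n+1}u_n(a)$. Then $h+\alpha_n=\sum_i u_i(x_i)$, and a fixed matrix $W$ produces the scores.
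\end{proof}

The ellipsoids come from the following geometric lemma, proved in Subsection~\ref{sub_geom}.

\begin{lemma}
\label{lem_geom}
Fix a primitive graph $\Gamma$, a number $\beta>0$ and integers $r,D\ge1$. Let $v_1,\ldots,v_n$ be any maps from the vertices of $\Gamma$ to $\R^r$. For every $\eps$ there are a subspace $\U\subseteq\R^r$, a Euclidean norm $|\cdot|$ on $\U$ with unit ball $B$, and a partition of $\{1,\ldots,n\}$ into $O(\eps^{-3})$ intervals, with the following properties.
\begin{itemize}
\item[(a)] For every interval $I=[i_0,i_1]$ of the partition there are functions $g_I$ and $w_i$ such that, for all walks $z$,
\[\sum_{i\in I}v_i(z_i)=g_I(z_{i_0},z_{i_1})+\sum_{i_0\le i<i_1}w_i(z_i,z_{i+1}).\]
These $w_i$ take values in $\U$, and the sum of $\max|w_i|^2$ over all of them, in all intervals, is $O(\eps^{-3})$.
\item[(b)] For every $\beta$-chain $Z$ on $\Gamma$ and every polynomial $p$ of degree at most $D$, with probability at least $1-\eps$ the sign of $p$ is constant on $\sum_iv_i(Z_i)+B$.
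\end{itemize}
The constants depend only on $\Gamma,\beta,r,D$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm_hmm}]
Suppose first that the graph of the chain is primitive. Apply Lemma~\ref{lem_geom} with $D=H$ to the statistic $Y$ of Lemma~\ref{lem_poly}, viewed as a function of the states. By (b), with probability $1-O(\eps)$ the function $\Phi$ is constant on $Y+B$. By (a), $Y$ is the sum of a term with $2^{O(\eps^{-3})}$ possible values and of $S=\sum_iw_i(Z_i,Z_{i+1})\in\U$. By~\eqref{eq_var}, we have $|S-\E S|=O(\eps^{-2})$ with probability at least $1-\eps$. In this event $Y$ lies in one of $2^{O(\eps^{-3})}$ fixed translates of $B$. So Lemma~\ref{lem_onehead} applies.

For a general chain, there is $t=O(\log(1/\eps))$ such that $Z_t$ lies in a closed irreducible class with probability at least $1-\eps$. Condition on such a beginning $Z_1,\ldots,Z_t$; there are $\eps^{-O(1)}$ of them. If the class has period $q$, cut the rest of the trajectory into consecutive $q$-tuples. They form a Markov chain on a primitive graph, whose transition matrix is one of finitely many. Up to a constant, $Y$ is a sum of functions of these tuples (put $v_i=0$ for $i>n$). So the previous paragraph gives a list of ellipsoids for each beginning. Apply Lemma~\ref{lem_onehead} to the union of the lists, and rescale $\eps$ by a constant.
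\end{proof}

\subsection{Proof of Theorem~\ref{thm_mix}}
\label{sub_mix}

A \emph{uniform family} consists of all models with a given state set and labelling whose transition probabilities are all at least a given $\beta>0$. Countably many uniform families cover all positive models. In this subsection, constants may depend on the family, the transformer and $\eps$, but never on $n$.

\begin{lemma}
\label{lem_normal}
Fix a uniform family, a transformer and $\eps$. For every $n$ there are a Euclidean space $\U\subseteq\R^r$ with unit ball $B$, a linear map $\mu\colon\R^\Sigma\to\U$, and a set $J$ of $O(1)$ positions, such that for all $x$ and $\theta$,
\begin{equation}
\label{eq_normal}
Y(x)-\mu(\theta)=g(x_J)+\sum_{i\notin J}\sum_{a\in\Sigma}\bigl([x_i=a]-\theta_a\bigr)u_i(a),
\end{equation}
where $u_i(a)\in\U$ and $\sum_{i,a}|u_i(a)|^2=O(1)$. Moreover, there is a set $\mathcal N$ of $O(1)$ points such that under every model of the family, with $\theta$ its frequency vector, with probability at least $1-\eps$,
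\begin{equation}
\label{eq_good}
\Phi\text{ is constant on }Y+B\qquad\text{and}\qquad Y-\mu(\theta)\in\mathcal N+\tfrac14B.
\end{equation}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem_geom}, with a small enough error, to the complete graph with loops. Let $J$ be the set of endpoints of the intervals. Fix a label $a_0$. Put $u_i(a)=v_i(a)-v_i(a_0)$ if $a$ labels some state, and $u_i(a)=0$ otherwise. For $i\notin J$, changing the single state $z_i$ in (a) shows that $u_i(a)\in\U$ and $|u_i(a)|\le2\max|w_{i-1}|+2\max|w_i|$. This gives~\eqref{eq_normal}, for all strings $x$ of labels, with $\mu(\theta)=\sum_{i\notin J}\sum_a\theta_au_i(a)$; no other strings occur. The double sum in~\eqref{eq_normal} has variance $O(1)$ by~\eqref{eq_var}. Its mean has norm $O(1)$, since $\Pr[x_i=a]-\theta_a$ decays exponentially in $i$. Markov's inequality now gives $\mathcal N$, and (b) gives the first half of~\eqref{eq_good}.
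\end{proof}

\begin{lemma}
\label{lem_compact}
Let $\theta$ be a random point of an affine space $A$ such that no nonzero polynomial on $A$ of degree at most $D$ vanishes at $\theta$ with positive probability. Then, uniformly over polynomials $q$ of degree at most $D$, the probability that the sign of $q$ is not constant on the ball of radius $\eta$ around $\theta$ in $A$ tends to $0$ as $\eta\to0$.
\end{lemma}
\begin{proof}
Otherwise take counterexamples $q_m$ with $\eta_m\to0$. After normalizing and passing to a subsequence, $q_m$ converges to a nonzero polynomial $q$ on $A$. Almost surely $q(\theta)\ne0$, and then the event fails for all large $m$. So its probability tends to $0$.
\end{proof}

\paragraph{If the law is not curved.}
For $m=0,1,2,\ldots$ in turn, remove all $m$-dimensional affine subspaces that still have positive measure. Their pairwise intersections are null, so there are countably many. This splits $\pi$ into countably many pieces, each living on an affine space $A$ and vanishing on its proper affine subspaces. As $\pi$ is not curved, each piece vanishes on the zero set of every nonzero polynomial on its $A$. Up to probability $\eps$, the prior therefore splits into finitely many parts, each contained in one uniform family and satisfying the hypothesis of Lemma~\ref{lem_compact} for all $D$. By Lemma~\ref{lem_onehead}, it is enough to find $O(1)$ ellipsoids for one such part.

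Apply Lemma~\ref{lem_normal}. For $c\in\mathcal N$ and a token $\sigma$, let
\[G_{c,\sigma}=\{\theta\in A:\ \Phi=\sigma\text{ everywhere on }c+\mu(\theta)+\tfrac12B\}.\]
By the Tarski--Seidenberg theorem, these sets are defined by the signs of $O(1)$ polynomials of degree $O(1)$. So Lemma~\ref{lem_compact} gives $\eta>0$, independent of $n$, such that with probability at least $1-\eps$ every $G_{c,\sigma}$ containing $\theta$ contains the $\eta$-ball around $\theta$ in $A$. Let $L=A-A$ and
\[\El=\{\tfrac14y+\eta\mu(h):\ y\in\U,\ h\in L,\ |y|^2+|h|^2\le1\}.\]
Suppose that~\eqref{eq_good} also holds, with $Y-\mu(\theta)\in c+\frac14B$. Then $\theta\in G_{c,\Phi(Y)}$. Hence the $\eta$-ball around $\theta$ lies in $G_{c,\Phi(Y)}$, and so $\Phi$ is constant on $Y+\El$. Finally, for a fixed probability vector $\theta^*\in A$, we have $Y\in\mathcal N+\mu(\theta^*)+(1+2/\eta)\El$. This set is covered by $O(1)$ translates of $\El$, as required.

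\paragraph{Shifted models.}
For the converse we use local perturbations of the source, a standard device of asymptotic statistics~\cite{vaart}. Let the prior be concentrated on a uniform family, and let $A$ be the smallest affine space containing $\theta$ almost surely. Every $h\in A-A$ has coordinate sum $0$ and is supported on the labels. Fix a row vector $\tilde h$ on the states whose sum over the states labelled $a$ is $h_a$. At length $n$, the \emph{$h$-shift} of a model with transition matrix $P$ has the same initial distribution and the transition matrix
\[P'=P+n^{-1/2}\,\mathbf 1\,\tilde h(I-P),\]
where $\mathbf 1$ is the all-ones column. For large $n$ this is a stochastic matrix with entries at least $\beta/2$. If $\rho$ is stationary for $P$, then $\rho+n^{-1/2}\tilde h$ is stationary for $P'$. So the frequency vector becomes $\theta'=\theta+n^{-1/2}h\in A$.

For each state $s$ we have $\sum_{s'}P'(s,s')^2/P(s,s')=1+O(1/n)$. Hence the likelihood ratio $\Lambda_{h,n}$ of the shifted trajectory of length $n$ with respect to the original one satisfies
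\begin{equation}
\label{eq_lr}
\E\,\Lambda_{h,n}^2=O(1).
\end{equation}

\begin{lemma}
\label{lem_blind}
Suppose that no nonzero polynomial on $A$ of degree at most $H$ vanishes at $\theta$ with positive probability. Let $T$ be an $H$-head transformer and $h\in A-A$. Then the output $x$ of the random model and the output $x'$ of its $h$-shift can be coupled so that $\Pr[T(x)\ne T(x')]\to0$ as $n\to\infty$.
\end{lemma}
\begin{proof}
Start both chains in the same state. At each step, with probability $\beta/2$ send both to one fixed state, and otherwise couple the remaining transition probabilities optimally. Then $\Pr[x_i\ne x_i']=O(n^{-1/2})$ for all $i$, and the pair of chains forgets its past exponentially fast. Put
\[\zeta_{i,a}=([x_i=a]-\theta_a)-([x'_i=a]-\theta'_a).\]
These variables are bounded, $\E|\zeta_{i,a}|=O(n^{-1/2})$, and $\E\zeta_{i,a}$ decays exponentially in $i$. So $|\E\zeta_{i,a}\zeta_{j,a'}|$ is both $O(n^{-1/2})$ and $O(\lambda^{|i-j|})$ for a constant $\lambda<1$, hence it is $O(n^{-1/4}\lambda^{|i-j|/2})$.

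Fix $\eps$ and apply Lemma~\ref{lem_normal} with $\beta/2$ in place of $\beta$. The last estimate gives $\E|\sum_{i\notin J,a}\zeta_{i,a}u_i(a)|^2=O(n^{-1/4})$. Also $x_J=x'_J$ with probability $1-o(1)$. By~\eqref{eq_normal}, with probability $1-o(1)$ the vectors $Y(x)-\mu(\theta)$ and $Y(x')-\mu(\theta')$ differ by an element of $\frac12B$. By~\eqref{eq_good} for both models, with probability at least $1-2\eps-o(1)$ there is $c\in\mathcal N$ with
\[T(x)=\Phi(c+\mu(\theta)),\qquad T(x')=\Phi(c+\mu(\theta')).\]
The $O(1)$ polynomials $p_l(c+\mu(\cdot))$ have degree at most $H$ and do not depend on the model. By Lemma~\ref{lem_compact}, with probability $1-o(1)$ each has the same sign at $\theta$ and $\theta'$. As $\eps$ is arbitrary, the lemma follows.
\end{proof}

\paragraph{If the law is curved.}
Take $A$ and $\Theta$ from the definition. Condition on $\theta\in\Theta$ and on a uniform family of positive probability. Let $R$ be a nonzero polynomial on $A$ of least degree that vanishes with positive probability, and condition on $R(\theta)=0$. Some derivative $\partial_hR$ with $h\in A-A$ is a nonzero polynomial of smaller degree, so $\partial_hR(\theta)\ne0$ almost surely. After rescaling $h$ and conditioning once more, $\partial_hR(\theta)\ge1$. The conditioned prior satisfies the hypothesis of Lemma~\ref{lem_blind} with $H=1$.

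Extend $R$ to a polynomial on $\R^\Sigma$. Let $\hat\theta$ be the vector of token frequencies in the input, and let $f_n=[R(\hat\theta)>0]$.

This function is computed by a transformer. Indeed, on the simplex $R$ equals a homogeneous polynomial of some degree $m$, which is a linear combination of $m$-th powers of linear forms $\ell(\theta)=\sum_a\ell_a\theta_a$. Uniformly on the simplex,
\[\ell^m=\lim_{\eta\to0}\frac1{m!\,\eta^m}\sum_{j=0}^m(-1)^{m-j}\binom mj\frac1{1-j\eta\ell}.\]
A head with weights $1-j\eta\ell_{x_i}$ and values $c/(1-j\eta\ell_{x_i})$ returns $c/(1-j\eta\ell(\hat\theta))$. The values and the logarithms of the weights are stored in the embedding, so $\eta$ and $c$ may depend on $n$. Let $2\gamma_n>0$ be a lower bound on the positive values of $R(\hat\theta)$ at length $n$. A fixed number of heads computes $R(\hat\theta)-\gamma_n$ with error less than $\gamma_n$, and the MLP reads the sign.

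Consider the shifts by $\pm th$. We have $\sqrt n\,R(\theta')=\pm t\,\partial_hR(\theta)+o(1)$. By~\eqref{eq_var} and convergence to stationarity, $\E|\hat\theta-\theta'|^2=O(1/n)$, with a constant independent of $t$. So for a large constant $t$ and all large $n$, the probability of $f_n=1$ is at least $0.9$ under one shift and at most $0.1$ under the other. By Lemma~\ref{lem_blind}, a 1-head transformer outputs $1$ with asymptotically the same probability under both shifts. For large $n$ it thus errs with probability at least $0.3$ under one of them. By~\eqref{eq_lr} and the Cauchy--Schwarz inequality, its error without the shift is at least a positive constant that does not depend on the transformer. We conditioned on a fixed event of positive probability, so one head does not suffice. \qed

\subsection{Separation of $k$ Heads from $k-1$ Heads}
\label{sub_hier}

We prove Theorem~\ref{thm_hier}. Like the example of~\cite{hheads}, our function compares two counts along a curve of degree $k$. Let $s=\hat\theta_1+\hat\theta_2$ and $u=\hat\theta_2$, and define
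\[f_n=[u>\kappa(s)],\qquad \kappa(s)=\gamma\sum_{j=2}^k\frac{1+s}{1+js},\qquad\gamma=\frac{\sqrt2}{10k}.\]
Note that $0<\kappa<1/6$ on $[0,1]$. The source draws $\tau$ uniformly from $[1/3,2/3]$, and then draws independent tokens from $\theta=(1-\tau,\ \tau-\kappa(\tau),\ \kappa(\tau))$.

\paragraph{Construction.}
Embed a token $a$ as $(1,[a\ne0],[a=2],0)$. Head $j$ uses the weights $1+j[x_i\ne0]$, whose sum is $n(1+js)$. Head $1$ uses the values $\frac12[x_i=2]$, and head $j\ge2$ uses the values $1-\frac j{1+j}[x_i\ne0]$. They return $u/(1+s)$ and $1/(1+js)$, respectively. The matrix $W_O$ writes
\[z=\frac u{1+s}-\gamma\sum_{j=2}^k\frac1{1+js}\]
into the last coordinate. As $\gamma$ is irrational, $z\ne0$. Give the tokens $1$ and $0$ the scores $\ReLU(z)$ and $\ReLU(-z)$, and all other tokens the score $0$.

\paragraph{Lower bound.}
The function $\kappa$ has $k-1$ distinct simple poles, so $\kappa=\kappa_1/\kappa_2$ with coprime polynomials and $\deg\kappa_2=k-1$. A polynomial in $(s,u)$ that vanishes at infinitely many points of the curve $u=\kappa(s)$ is divisible, by Gauss's lemma, by $u\kappa_2(s)-\kappa_1(s)$, which has degree $k$. So Lemma~\ref{lem_blind} applies with $H=k-1$, where $A$ is the plane of the simplex.

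Let $T$ have $k-1$ heads and let $g_n=[T(x)=1]$. Suppose that the accuracy of $T$ exceeds $1/2+\delta$ along a sequence of lengths, where $\delta>0$. By Lemma~\ref{lem_blind}, we can pass to a subsequence along which, for almost every $\theta$ and all rational $h\in L=A-A$,
\begin{equation}
\label{eq_orth}
\E_\theta[g_n(\Lambda_{h,n}-1)]\to0.
\end{equation}
Fix such a $\theta$. The vector $G_n=\sqrt n(\hat\theta-\theta)$ converges in distribution to a centered nondegenerate Gaussian $G$ on $L$. By Taylor expansion, $f_n=\chi(G_n)$ with probability $1-o(1)$, where $\chi$ is the indicator of a half-plane with $0$ on its boundary. Likewise, $\Lambda_{h,n}-\Lambda_h(G_n)\to0$ in probability, where
\[\Lambda_h(G)=\exp\Bigl\{\sum_a\frac{h_aG_a}{\theta_a}-\frac12\sum_a\frac{h_a^2}{\theta_a}\Bigr\},\qquad\E\Lambda_h(G)=1.\]
As $h$ ranges over $L$, the first sum ranges over all linear functionals on $L$. Exponentials of linear functionals span a dense subspace of Gaussian $L^2$, and by continuity rational $h$ are enough. So for every $\eps$, the mean-zero function $\chi-\frac12$ is within $\eps$ in $L^1$ of a finite sum $\sum_jc_j(\Lambda_{h_j}-1)$ with rational $h_j$. The bound~\eqref{eq_lr} gives uniform integrability, whence
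\[\limsup_n\ \E_\theta\Bigl|f_n-\tfrac12-\sum_jc_j(\Lambda_{h_j,n}-1)\Bigr|\le\eps.\]
Together with~\eqref{eq_orth}, this yields $\E_\theta[g_n(f_n-\frac12)]\to0$. Therefore
\[\Pr\nolimits_\theta[T(x)=f_n]\le\Pr\nolimits_\theta[g_n=f_n]=1-\E_\theta f_n+2\,\E_\theta[g_n(f_n-\tfrac12)]\to\tfrac12.\]
Integrating over $\theta$ gives a contradiction.

\paragraph{Binary inputs.}
Encode the tokens $0,1,2$ of the source by $00,10,01$. Embed the bit $x_i$ as $(1,x_i,(-1)^i,0)$. Head $j$ now uses the weights $1+2jx_i$. Head $1$ uses the values $\frac12(-1)^i+\frac13x_i$, and head $j\ge2$ uses the values $1-\frac{2j}{1+2j}x_i$. Form $z$ from the heads as before. Again $z\neq0$ on all inputs, and we define $f_n=[z>0]$. On encoded strings of even length, $z$ is the same number as before. At odd lengths it differs by $O(1/n)$, which does not affect the relation $f_n=\chi(G_n)$. The lower bound used $T$ only through Lemma~\ref{lem_poly}, and a linear statistic of $n$ bits is a linear statistic of the first $\lceil n/2\rceil$ tokens. So the lower bound applies, separately to even and odd lengths. \qed

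\subsection{Proof of Lemma~\ref{lem_geom}}
\label{sub_geom}

We first treat sums with independent fair coefficients. We use the following result, which was applied to anti-concentration in~\cite{mnv} and to transformers in~\cite{parity}.

\begin{theorem}[\cite{kane}]
\label{thm_kane}
Let $q$ be a polynomial of degree at most $D'$ on $\{0,1\}^t$, where $t\ge2$. The fraction of edges of the cube on which $[q>0]$ changes its value is at most $Ct^{-1/2}(\log_2 t)^{C}$, where $C$ depends only on $D'$.
\end{theorem}

\begin{claim}
\label{cl_cube}
For all $r,D\ge1$ there is $\delta>0$ with the following property. Let $\U\ne\{0\}$ be a subspace of $\R^r$ with a Euclidean norm and unit ball $B$, and let $t\ge1$ be an integer. Let $W_1,\ldots,W_m\in\U$ be such that every linear functional $\xi$ of norm $1$ on $\U$ satisfies $|\xi(W_j)|\ge1$ for at least $rt$ indices $j$. Then for every $y_0\in\R^r$, every polynomial $p$ of degree at most $D$, and a uniformly random $\sigma\in\{0,1\}^m$, the sign of $p$ is constant on $y_0+\sum_j\sigma_jW_j+\delta B$ with probability $1-O(t^{-1/3})$.
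\end{claim}
\begin{proof}
Choose disjoint bases $\mathcal B_t,\mathcal B_{t-1},\ldots,\mathcal B_1$ of $\U$ among the $W_j$, in this order, each time maximizing the absolute value of the determinant. Before each choice, the unused vectors and their negatives have a convex hull containing $B$, so a basis exists. Let $\Pi_l$ be the set of linear combinations of $\mathcal B_l$ with coefficients in $[-1,1]$. By Cramer's rule, $\Pi_l$ contains all vectors that were unused when $\mathcal B_l$ was chosen. Hence
\begin{equation}
\label{eq_nested}
B\subseteq\Pi_l,\qquad \mathcal B_1,\ldots,\mathcal B_l\subseteq\Pi_l.
\end{equation}

Call $y$ \emph{good} if the sign of $p$ is constant on $y+\delta B$. Take any $D$ of the bases, and a \emph{box} consisting of a point plus all subset sums of their vectors. We show that the box has a good vertex. Renumber the chosen bases as $\mathcal B_1,\ldots,\mathcal B_D$, keeping their order. Let $y$ be a vertex at which $|p|$ is largest. After negating some vectors, $y$ corresponds to the empty subset. For $1\le q\le D$, put
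\[M_q=\max\{|\partial_{u_1}\cdots\partial_{u_q}p(y)|:\ u_1\in\Pi_1,\ldots,u_q\in\Pi_q\}.\]
For $w_l\in\mathcal B_l$, the finite difference $\prod_{l\le q}(e^{\partial_{w_l}}-1)\,p(y)$ is at most $2^q|p(y)|$ in absolute value. It equals $\partial_{w_1}\cdots\partial_{w_q}p(y)$ plus $O(1)$ terms of orders $q'$ with $q<q'\le D$. The additional directions in these terms are among $w_1,\ldots,w_q$, so by~\eqref{eq_nested} a term of order $q'$ is at most $M_{q'}$ in absolute value. By multilinearity,
\[M_q=O\Bigl(|p(y)|+\sum_{q'>q}M_{q'}\Bigr).\]
Downward induction gives $M_q=O(|p(y)|)$ for all $q$. By~\eqref{eq_nested} and Taylor's formula, for a small constant $\delta$ we get $|p(y+\delta u)-p(y)|\le\frac12|p(y)|$ for all $u\in B$. So $y$ is good, including when $p(y)=0$.

We may assume that $t\ge2D$. Fix the bits $\sigma_j$ outside the $t$ bases. By the Tarski--Seidenberg theorem, being good is a Boolean combination of $O(1)$ polynomial inequalities of degree $O(1)$ in the remaining bits. By Theorem~\ref{thm_kane}, only an $O(t^{-1/3})$ fraction of the edges of the cube join a good vertex to a bad one. Pick a random vertex and $D$ random distinct bases. They span a subcube with $O(1)$ edges, and a random edge of this subcube is a uniformly random edge of the cube. If the vertex is bad, the subcube has an edge joining a good vertex to a bad one. So the vertex is bad with probability $O(t^{-1/3})$.
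\end{proof}

We turn to the lemma. Let $b$ be as in the definition of a primitive graph, and let $N_e$ be the number of edges of $\Gamma$. Put
\[M=16r^2(3bN_e+1),\qquad \Lambda=64rM.\]

\paragraph{Switches.}
We subtract a telescoping term from the sum, as is done for additive functionals of Markov chains in~\cite{ds}. Put $v_i=0$ for $i>n$, and fix an infinite walk $o_1,o_2,\ldots$ in $\Gamma$. For every time $i$ and vertex $s$, fix a walk that starts at $s$ at time $i$ and coincides with $o$ from time $i+b$ on. Let $\varphi_i(s)$ be the sum of $v_j$, $j>i$, along it. A \emph{switch} is a pair of a time $i<n$ and an edge $(s,s')$. Its vector is
\[w_i(s,s')=v_{i+1}(s')+\varphi_{i+1}(s')-\varphi_i(s).\]
By telescoping, the identity in (a) holds for every interval. Moreover, $w_i(s,s')$ is the difference between the sums of the $v_j$ along two walks on the time interval $[i,i+b+1]$, both going from $s$ to $o_{i+b+1}$.

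\paragraph{The subspace and the norm.}
Start with $k=\lceil C\eps^{-3}\rceil$, where $C\ge M$ is a constant chosen at the end. As long as deleting at most $k$ switches makes the span of the remaining vectors smaller, delete them and multiply $k$ by $\Lambda$. (A similar passage to a subspace is used in~\cite{gk}.) This happens at most $r$ times. In the end $k=O(\eps^{-3})$, and at most $2k/\Lambda$ switches are deleted. Let $\U$ be the span of the remaining vectors. Every nonzero linear functional on $\U$ is nonzero on more than $k$ remaining switches.

For a functional $\xi$ on $\U$, let
\[\psi(\xi)=\sum_w\min\{1,\xi(w)^2\},\]
where the sum is over the remaining switches. The set $\{\psi\le k\}$ is closed and is a neighborhood of $0$. It is bounded, because the $(k+1)$-st largest of the numbers $|\xi(w)|$ is continuous, homogeneous, and positive for $\xi\ne0$. Choose in this set a basis $\xi_1,\xi_2,\ldots$ of the dual space with the largest absolute determinant, and define $|y|^2=\sum_j\xi_j(y)^2$. Then
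\begin{equation}
\label{eq_upper}
\sum_w\min\{1,|w|^2\}\le\sum_j\psi(\xi_j)\le rk.
\end{equation}
By Cramer's rule, every $\xi$ with $\psi(\xi)\le k$ has norm at most $\sqrt r$. So for every $\xi$ of norm $1$,
\begin{equation}
\label{eq_lower}
\psi(\xi)\ge\frac{\psi(2\sqrt r\,\xi)}{4r}>\frac k{4r}.
\end{equation}
Cut $\{1,\ldots,n\}$ between $i$ and $i+1$ whenever a switch at time $i$ is deleted or has norm greater than $1$. By~\eqref{eq_upper}, this partition satisfies (a). It remains to prove (b), and we may assume that $\U\ne\{0\}$.

\paragraph{Independent blocks.}
Give each remaining switch the mass $\min\{1,|w|^2\}$. Choose times $1=t_0<t_1<\ldots<t_m=n$ greedily, so that the switches with times in the \emph{block} $[t_{j-1},t_j)$ have total mass at most $2M$, and at least $M$ if $j<m$. These blocks are unrelated to the partition above. By~\eqref{eq_upper}, $m\le rk/M+1\le2rk/M$.

The \emph{window} of a switch at time $i$ is $[i-b,i+2b+1]$. A switch of block $j$ is \emph{inner} if its window lies in $[t_{j-1},t_j]$. All but at most $3bN_e$ switches of a block are inner. A block is \emph{clean} if none of its switches is deleted. For $\xi$ of norm $1$, a block is \emph{$\xi$-rich} if its inner switches contribute at least $1$ to $\psi(\xi)$.

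The blocks that are not $\xi$-rich contribute at most $(3bN_e+1)m\le k/(8r)$ to $\psi(\xi)$, and every block contributes at most $2M$. By~\eqref{eq_lower}, at least $k/(16rM)$ blocks are $\xi$-rich. By the choice of $\Lambda$, at least $k/(32rM)$ of them are clean.

From now on, condition on $Z_{t_0},\ldots,Z_{t_m}$. The vectors $X_j=\sum_{t_{j-1}\le i<t_j}w_i(Z_i,Z_{i+1})$ become independent, and $Y=\sum_iv_i(Z_i)$ equals $y_0+\sum_jX_j$ for a constant $y_0$. Let $X_j'$ be independent copies of the $X_j$, and let $W_j=X_j'-X_j$. For clean blocks, $W_j\in\U$.

\begin{claim}
\label{cl_rich}
There is $c>0$, depending only on $\Gamma$ and $\beta$, such that $\Pr[|\xi(W_j)|\ge c]\ge c$ for every clean $\xi$-rich block $j$.
\end{claim}
\begin{proof}
Group the inner switches by their edge and by their time modulo $3b+2$. In some group, $\sum\min\{1,\xi(w)^2\}=\Omega(1)$. Keep the switches of this group with $w\ne0$. Their windows are disjoint. Condition on $X_j'$ and on all states of $Z$ outside the interiors of these windows. The windows are then filled independently, and $X_j$ is a constant plus the sum of the $v_i(Z_i)$ inside them.

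Each window has two fillings whose sums differ by the vector $w$ of its switch: walk $b$ steps to $s$, follow one of the two walks that define $w$, and walk $b$ steps to the prescribed endpoint. Each of them has conditional probability at least $\beta^{3b+1}$. So we can sample the windows as follows. Each window is \emph{active} independently with probability $2\beta^{3b+1}$. In an active window a fair coin chooses between the two fillings, and an inactive one is filled according to the residual distribution.

By the Paley--Zygmund inequality, with probability $\Omega(1)$ the sum of $\min\{1,\xi(w)^2\}$ over the active windows is $\Omega(1)$. Fix such an active set and the inactive fillings. Then $\xi(W_j)$ is a constant plus $\frac12\sum\pm\xi(w)$, with independent fair signs. The fourth moment of this sum is at most three times the square of its variance. By the Paley--Zygmund inequality again, its absolute value is $\Omega(1)$ with probability $\Omega(1)$. As the sum is symmetric, adding a constant at most halves this probability.
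\end{proof}

The sets $\{w\in\U:|\xi(w)|\ge c\}$ form a class of VC dimension $O(1)$. Let $N_\xi$ be the number of clean blocks with $|\xi(W_j)|\ge c$. Symmetrization, which needs only independence, and the Sauer--Shelah lemma give
\[\E\sup_\xi|N_\xi-\E N_\xi|=O(\sqrt{k\log k}).\]
By Claim~\ref{cl_rich}, $\E N_\xi\ge ck/(32rM)$ for all $\xi$ of norm $1$. So with probability $1-O(k^{-1/3})$, we have $N_\xi=\Omega(k)$ for all these $\xi$ at once.

For a uniformly random $\sigma\in\{0,1\}^m$, the vector $y_0+\sum_j(X_j+\sigma_jW_j)$ has the same distribution as $Y$. Fix all $X_j,X_j'$ in the event just described, and fix $\sigma_j$ for the blocks that are not clean. Apply Claim~\ref{cl_cube} with the norm $|\cdot|/c$ and $t=\Omega(k)$. We obtain that the sign of $p$ is constant on $Y+\delta cB$ with probability $1-O(k^{-1/3})$. The constant here does not depend on $C$, so for $C$ large enough this probability is at least $1-\eps$. Finally, divide the norm by $\delta c$. This gives (b) and changes only the constant in (a). \qed

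\subsection{Polynomial Size with a Deeper MLP}

\begin{proposition}
\label{prop_poly}
Suppose that the chain in Theorem~\ref{thm_hmm} is irreducible and aperiodic, and allow the 1-head transformer an output ReLU MLP with four hidden layers, still with weights independent of $n$. Then dimension and width $\eps^{-O(1)}$ suffice.
\end{proposition}
\begin{proof}
Let $Y_1,\ldots,Y_m$ be the parts of $Y$ over the intervals of Lemma~\ref{lem_geom}. By (a) and~\eqref{eq_var}, with probability at least $1-\eps$ every $Y_j$ lies in one of $\eps^{-O(1)}$ disjoint half-open cubes of diameter at most $1/m$, taken from grids in $O(1)$ cosets of $\U$. Let $\tilde Y$ be the sum of the centers of these $m$ cubes. Then $\tilde Y\in Y+B$, so $\Phi(\tilde Y)=T(x)$ with probability $1-O(\eps)$.

Membership in a cube is a conjunction of $2r$ inequalities on linear statistics $\ell$. The head supplies these statistics, as in Lemma~\ref{lem_onehead}. They take finitely many values, so after shifting and scaling, the first layer computes each inequality as the bit $\ReLU(\ell)-\ReLU(\ell-1)$. Pad the number of bits to a fixed $\eps^{-O(1)}$.

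Each $p_l(\tilde Y)$ is a polynomial of degree at most $2rH$ in the bits. Such polynomials define finitely many sign functions on the cube, and each is realized with integer coefficients. So we may take the coefficients to be integers in $[-G,G]$, with $G$ independent of $n$. The head also supplies their positive and negative parts, and the first layer passes them on. The second layer computes all terms, using $c\,z_1\cdots z_q=\ReLU(c-G\sum_i(1-z_i))$ for bits $z_i$ and $0\le c\le G$. The third layer computes the signs of the resulting integers, and the fourth applies the table of Lemma~\ref{lem_poly}.
\end{proof}

\begin{remark}
Theorem~\ref{thm_hmm} and the sufficiency part of Theorem~\ref{thm_mix} use only that $\Phi$ is semialgebraic of bounded complexity. So the transformer being imitated may also have a deeper ReLU MLP or layer normalization. We do not know whether polynomial dimension is possible in Theorem~\ref{thm_hmm} with a single hidden layer.
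\end{remark}

\end{document}
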